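\documentclass[]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Randomly Aggregated Decoders for Sparse Recovery:\\ the Sharp Mean-Square Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\theta^*\in\{-1,0,1\}^D$ be a uniformly random vector with $k=D^{\alpha+o(1)}$ nonzero entries, $0<\alpha<1$, observed through $N$ equations
$$y=X\theta^*+\omega$$
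with a Gaussian matrix $X$ and Gaussian noise of fixed positive variance. Lindenbaum and Steinerberger averaged least squares solutions over subsets of $n$ equations, and asked whether such averaging can make up for the missing equations when other decoders are used. We find the sharp mean-square threshold for arbitrary decoders, with no limit on their running time. Put $N^*=2k\log(D/k)$ and $n^*=N^*/\log k$. If $N\le(1-\varepsilon)N^*$ and $n\le(1-\varepsilon)n^*$, then no linear combination of decoders of total $L^2$ norm at most $\exp(D^c)$ is asymptotically better than the zero vector. Both constants are optimal. Above $n^*$ a single subset gives vanishing relative error, and above $N^*$ so do subsets of $O(\log D)$ equations. In particular, there is no trade-off between the size of the subsets and the total number of equations.
\end{abstract}
\end{frontmatter}

\section{Introduction}

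Let $\theta^*$ be uniform among the vectors in $\{-1,0,1\}^D$ with exactly $k$ nonzero entries. We observe $X\in\R^{N\times D}$ and $y=X\theta^*+\omega$. The entries of $X$ are $\No(0,1)$, those of $\omega$ are $\No(0,\sigma^2)$, and all are independent of each other and of $\theta^*$. Throughout, $\sigma>0$ and $\alpha\in(0,1)$ are fixed, $D\to\infty$ and $k=D^{\alpha+o(1)}$. Two numbers of equations govern this problem:
$$N^*=2k\log(D/k)\qquad\text{and}\qquad n^*=\frac{N^*}{\log k}\sim\frac{2(1-\alpha)}{\alpha}\,k .$$
Exhaustive search starts to work at $n^*$; see \cite{GZ,RXZ} for binary signals. Thresholding $X^Ty$ finds almost all of the support above $N^*$ \cite{FP}, and the LASSO needs $2k\log(D-k)$ equations to find all of it \cite{Wain}. No polynomial-time method is known in the range between $n^*$ and $N^*$.

Lindenbaum and Steinerberger \cite{LS} proposed RAWLS, which solves least squares on random subsets of the equations and averages the results. Among their open problems are the choice of the subsets, the use of reliability weights, and the use of other recovery methods in place of least squares. The last question is an attractive way to approach the range between $n^*$ and $N^*$. A powerful decoder that has slightly too few equations might retain a faint trace of $\theta^*$, and there are exponentially many subsets over which to amplify it.

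Averaging over subsamples goes back to bagging \cite{Breiman}, and related schemes are widely used for variable selection \cite{Bach,MB}. Precise results are available for particular decoders, such as least squares, ridge regression, the LASSO and other convex estimators \cite{PDK,Bradic,Kor}. Lower bounds for whole classes of methods come from the low-degree literature. For sparse regression, Bandeira et al.\ \cite{FP} found the sharp threshold for \emph{detection} by polynomials; it approaches $N^*$ only as $\alpha\to0$. Polynomial \emph{estimation} thresholds are known in several other models \cite{SchW,SoW,FS}. Sums of arbitrary functions of a few samples or coordinates were studied, for testing problems, in \cite{BBHLS,Kun}.

We determine, in mean square and under a mild bound on the total size of the terms, what averaging over subsets can achieve with \emph{any} decoders. Up to factors $1+o(1)$, it can succeed only if $n\ge n^*$, where one subset is already enough, or if $N\ge N^*$, where thresholding is already enough. Section 2 states the result, Section 3 proves its positive half, and Section 4 proves the lower bound.

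\section{The Idea and the Main Result}

\subsection{The Idea.}
For $A\subset\{1,\dots,N\}$, let $X_A$ consist of the rows of $X$ indexed by $A$. An \emph{$n$-aggregate} is an estimator
$$F=\sum_{|A|\le n}f_A(X_A,y),\qquad\text{with \emph{weight}}\qquad\sum_{|A|\le n}\big(\E\|f_A(X_A,y)\|^2\big)^{1/2},$$
where the decoders $f_A$ are arbitrary measurable maps into $\R^D$. We allow each of them to read all of $y$.

An aggregate can be far better than any of its terms, so it is not enough to show that each decoder fails. We instead construct a \emph{decoy}: a random vector $g$, much shorter than $\theta^*$, which has almost exactly the same correlation with every decoder as $\theta^*$ has. This is an approximate dual certificate in the sense of Sohn and Wein \cite{SoW}.

The decoy is built after conditioning on information that includes $X^Ty$. This uses up much of the entropy of $\theta^*$, so the construction by itself handles only a small fraction of $n^*$ equations. The main step shows that \emph{the same decoy keeps working all the way up to $n^*$}. We follow the conditional expectation of $\theta^*-g$ as equations are added, and prove that the growth exponent of its norm is almost monotone. A bounded quantity with this property, if extremely small at one point, stays small until shortly before the end.

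\subsection{The Result.}

\begin{thm}
Fix $\sigma>0$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $k=D^{\alpha+o(1)}$ and $n\le N$. There are constants $c,C>0$, depending only on $\sigma,\alpha,\varepsilon$, such that the following holds for large $D$.
\begin{enumerate}
\item If $N\le(1-\varepsilon)N^*$ and $n\le(1-\varepsilon)n^*$, then every $n$-aggregate $F$ of weight at most $\exp(D^c)$ satisfies
$$\E\|F-\theta^*\|^2\ge(1-D^{-c})\,k\qquad\text{and}\qquad\E\|F-\theta^*\|_\infty\ge\tfrac12-o(1).$$
\item If $n\ge(1+\varepsilon)n^*$, or if $N\ge(1+\varepsilon)N^*$ and $n\ge C\log D$, then some $n$-aggregate of weight at most $\exp(C\log^2D)$ satisfies
$$\E\|F-\theta^*\|^2=o(k).$$
\end{enumerate}
\end{thm}

The zero vector has squared error $k$, while in part 2 rounding $F$ gets all but $o(k)$ entries right in expectation. We add some comments on the scope of the statement.
\begin{enumerate}
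\item Part 1 covers averages of least squares solutions, of exhaustive searches, of posterior means, and of any method with output in $[-1,1]^D$. All $\binom Nn$ subsets may be used. The terms may be multiplied by reliability factors of either sign and of size up to $\exp(D^c/2)$, computed from $(X_A,y)$. Independent randomness in the subsets or the decoders does not help, by Jensen's inequality.
\item The decoders in part 2 use only $(X_A,y_A)$. Averaging over permutations of the equations turns the estimator into the plain average of one decoder over all subsets of size $n$, and increases neither the error nor the weight.
\item A special case of part 1 is that, for $N\le(1-\varepsilon)N^*$, the mean-square bound holds for every polynomial $F$ in $(X,y)$ of degree $d\le D^{c/2}$. Indeed, we may assume $\E\|F\|^2\le4k$, and then the same holds conditionally on some value $\theta$ of $\theta^*$. Expanding $F$ in Hermite polynomials of $X$ and $(y-X\theta)/\sigma$ shows that its coefficients are at most $D^{O(d)}$. Each monomial involves at most $d$ rows, so $F$ is a $d$-aggregate of weight $D^{O(d)}$.
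\item The lower bound concerns the aggregate itself. It does not cover nonlinear post-processing, such as ranking the entries or the adaptive peeling of \cite{LS}, and it is not a lower bound for all efficient algorithms.
\end{enumerate}

\subsection{Open Problems.}
Can the restriction on the weight be removed? Is $\max\{N/N^*,n/n^*\}=1$ still the threshold for approximate recovery if one keeps the $k$ largest entries of an aggregate? What happens when $k$ is proportional to $D$? Our proof uses that $D/k$ grows like a power of $D$.

\section{Recovery Above the Threshold}

We prove part 2. Both estimators are standard; compare \cite{GZ,RXZ,FP}.

\subsection{One Large Subset.}
Let $|A|=n\ge(1+\varepsilon)n^*$ and minimize $\|y_A-X_A\theta\|$ over ternary vectors with $k$ nonzero entries. There are at most $\exp(k\log(D/k)+2k)$ candidates. A candidate $\theta$ does at least as well as $\theta^*$ with probability at most
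$$\E\exp\Big(-\frac{\|X_A(\theta-\theta^*)\|^2}{8\sigma^2}\Big)=\Big(1+\frac{\|\theta-\theta^*\|^2}{4\sigma^2}\Big)^{-n/2}.$$
If $\|\theta-\theta^*\|^2\ge k/\log k$, this is at most $\exp(-(1+\varepsilon-o(1))k\log(D/k))$. A union bound gives mean squared error $o(k)$, and the weight is $\sqrt k$.

\subsection{Many Small Subsets.}
We may assume $N=\lceil(1+\varepsilon)N^*\rceil$. Let $Z=X^Ty/N$. Given $\theta^*$, Bernstein's inequality yields
$$\Pp(|Z_i-\theta^*_i|\ge x)\le2\exp\Big(-\frac{Nx^2}{2(k+\sigma^2+1)+C\sqrt k\,x}\Big).$$
Fix $\zeta\in(0,1/2)$ with $(1+\varepsilon)(1-2\zeta)^2>1$. Off the support, $|Z_i|\ge1-2\zeta$ has probability $o(k/D)$. On the support, $|Z_i-\theta_i^*|\ge\zeta$ has probability $o(1)$.

For $B\ge2$ there is an odd polynomial $p$ of degree $d\le C_\zeta B\log D$ that is bounded by $2$ on $[-B,B]$, is within $1/D$ of $0$ on $[0,1-2\zeta]$, and is within $1/D$ of $1$ on $[1-\zeta,B]$. To get it, approximate a step function to constant accuracy by Jackson's theorem, compose with a majority polynomial of degree $O(\log D)$, and subtract the reflection. For $|x|>B$, Chebyshev's extremal inequality gives $|p(x)|\le2(2|x|/B)^d$. If $B$ is a large constant, the tail bound then gives $\E[p(Z_i)^2;|Z_i|>B]\le1/D$. Hence $F=(p(Z_i))_{i\le D}$ has mean squared error $o(k)$. Expanded into monomials, it is a $d$-aggregate of weight $D^{O(d)}$. \qed

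\section{Proof of the Lower Bound}

\subsection{Setup.}
Increasing $N$ and $n$ enlarges the class of aggregates, so let $N=\lfloor(1-\varepsilon)N^*\rfloor$ and $n=\lfloor(1-\varepsilon)n^*\rfloor$. Constants may change from line to line.

\begin{prop}
On an extension of the probability space there is a random vector $g$ with $\|g\|_\infty\le1$, $\|g\|_1\le k$ and $\E\|g\|^2\le kD^{-2c}$ such that, whenever $|A|\le n$,
$$\Big(\E\big\|\,\E[\theta^*-g\mid X_A,y]\,\big\|^2\Big)^{1/2}\le\exp(-D^c).$$
\end{prop}

This implies part 1. For an aggregate of weight at most $\exp(D^c)$, Cauchy--Schwarz gives $|\E\ip F{\theta^*-g}|\le1$. Therefore
$$\E\|F-\theta^*\|^2\ge k+\E\|F\|^2-2\E\ip Fg-2\ge k-\E\|g\|^2-2,$$
$$2k\,\E\|F-\theta^*\|_\infty\ge\E\ip{\theta^*-g}{\theta^*-F}\ge(1-o(1))k.$$

\emph{Blocks.} Put $K=k+\sigma^2$ and $M=\lfloor D/k\rfloor$. We generate $\theta^*$ by drawing $k$ disjoint random blocks of $M$ coordinates, and then choosing in each block one of its $2M$ signed coordinate vectors, as in the codes of \cite{JB}. We call these vectors \emph{symbols}, and we condition on the blocks from now on. For a measure $\nu$ on signals, $\nu(\tau)$ is the probability that the symbol $\tau$ is used. A \emph{product measure} is one under which the blocks are independent.

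\emph{Fixing $y$.} The vector $y\sim\No(0,KI)$ is independent of $\theta^*$, and we condition on it too. Given $\theta^*=\theta$, the rows of $X$ are then independent, and row $a$ has law
\begin{equation}\label{model}
\No\big(y_a\theta/K,\ I-\theta\theta^T/K\big).
\end{equation}
We use this model for several fixed vectors $y\in\R^{N'}$. Set
$$\eta=\frac\varepsilon{40},\qquad\kappa=\min\Big\{\frac\alpha2,\frac{(1-\alpha)\eta^2}5\Big\},\qquad T=\Big\lceil\frac2\kappa\Big\rceil+1,\qquad j_0=\Big\lceil\frac{10}\kappa\Big\rceil,$$
$$\Gamma=kD^{-\kappa},\quad\delta=D^{-\kappa/5},\quad q_0=\frac{D^{-\kappa/4}}{\sqrt k},\quad n_0=\Big\lfloor\frac{\varepsilon n^*}4\Big\rfloor,\quad n_1=\Big\lfloor\Big(1-\frac\varepsilon2\Big)n^*\Big\rfloor,$$
and let $\ell$ be the largest even integer below $D^{\kappa/20}$. For $s\in\{\varepsilon/4,\,1-3\varepsilon/4\}$, a nonzero $y\in\R^{N'}$ is \emph{$s$-bounded} if $T<N'\le N^*$ and $\|y\|^2\le2sK^2\log M$. We write $P_V$ for the orthogonal projection onto $V$, and $\tO$ hides fixed powers of $\log D$.

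\emph{Tools.} Chernoff's bound is used in the form $\Pp(S\ge x)\le2^{-x}$ for $x\ge6\E S$, where $S$ is a sum of independent $[0,1]$-valued variables. We also use three published inequalities, each for $p\ge2$.
\begin{itemize}
\item[(T1)] \emph{Hypercontractivity} \cite{Janson}. A Hilbert-space-valued polynomial $H$ of degree $r$ in standard Gaussians satisfies $\|H\|_p\le p^{r/2}\|H\|_2$.
\item[(T2)] \emph{The Efron--Stein inequality in $L^p$} \cite{BBLM}. Let $Z$ be a real function of independent variables, and let $Z_b$ be its value when variable $b$ is resampled. Then $\|Z-\E Z\|_p\le C\sqrt p\,\|(\sum_b(Z-Z_b)^2)^{1/2}\|_p$.
\item[(T3)] \emph{The iterated noncommutative Khintchine inequality} \cite{HP,BLNH}, combined with Gaussian decoupling \cite{dlPG}. Let $H=\sum A_{i_1\dots i_r}{:}G_{i_1}\cdots G_{i_r}{:}$, where the colons denote the Wick (Hermite) product of standard Gaussians and the coefficients are matrices. Suppose all indices range over at most $D^3$ values. Then
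$$(\E\|H\|_{\rm op}^p)^{1/p}\le C_r(p\log D)^{r/2}\max_{I\subset\{1,\dots,r\}}\|A_{[I]}\|_{\rm op}.$$
The flattening $A_{[I]}$ adjoins the indices $i_u$ with $u\in I$ to the row index, and the others to the column index.
\end{itemize}

\subsection{Exploring the Matrix.}
We first reveal a bounded number of matrix-vector products, after which the posterior is essentially centered in the unexplored directions. Conditioning on a message-passing iteration before a second moment computation is an idea of Bolthausen \cite{Bolt} and of Ding and Sun \cite{DS}.

\begin{lemma}\label{explore}
Consider the model \eqref{model} with $y$ $s$-bounded. There is a $\sigma$-field $\I$, generated by functions of $X$ and of independent auxiliary variables, which determines subspaces $U\subset\R^{N'}$ and $W\subset\R^D$ of dimension at most $T$, a product measure $\nu$ with mean $\bth$, and a set $\Theta$ of signals, with the following properties. Write $\tth=P_{W^\perp}\theta$, $v_\theta=\sigma^2+\|\tth\|^2$ and $G=P_{U^\perp}XP_{W^\perp}$.
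\begin{itemize}
\item[(a)] $X-G$ is $\I$-measurable. Given $\I$ and $\theta^*=\theta$, the rows of $G$ in an orthonormal basis of $U^\perp$ are independent $\No(0,P_{W^\perp}-\tth\tth^T/v_\theta)$.
\item[(b)] $\Pp(\theta^*\notin\Theta)\le e^{-\ell}$.
\item[(c)] If $\Theta\ne\emptyset$, then $\|\bth\|^2\le\sum_\tau\nu(\tau)^2\le8\Gamma$ and $\|P_{W^\perp}\bth\|\le1$. Each $\theta\in\Theta$ has $\|P_W(\theta-\bth)\|\le\ell$ and uses at most $\eta k$ symbols with $\nu(\tau)>2M^{-\beta}$, where $\beta=1-s-2\eta$.
\item[(d)] Call a probability measure on $\Theta$ \emph{admissible} if it is at most $e^{\ell^2}\nu$. The law $\mu$ of $\theta^*$ given $\I$ and $\theta^*\in\Theta$ is admissible. So is $\mu(\cdot\mid\tau\text{ is used})$ whenever $\mu(\tau)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The iteration.} Let $\nu_0$ be the prior, $\bth_0=0$, $W_0=\{0\}$, $e_1=y/\|y\|$ and $a_1=\|y\|/K$. For $t=1,\dots,T$, take a fresh standard Gaussian vector $\gamma_t$ and set
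$$\xi_t=P_{W_{t-1}^\perp}X^Te_t+a_t\bth_{t-1}+P_{W_{t-1}}\gamma_t,\qquad d\nu_t(\theta)\propto e^{a_t\ip\theta{\xi_t}}\,d\nu_{t-1}(\theta).$$
Let $\bth_t$ be the mean of the product measure $\nu_t$. By a fixed rule, choose a unit vector $w_t\perp W_{t-1}$ with $\bth_t\in W_t:=W_{t-1}+\R w_t$. Let $U_t=\spn(e_1,\dots,e_t)$ and $\bar v_t=K-\|\bth_t\|^2$. If $t<T$, set
$$z_t=P_{U_t^\perp}Xw_t,\qquad e_{t+1}=\frac{z_t}{\|z_t\|},\qquad a_{t+1}=-\frac{\ip{\bth_t}{w_t}\|z_t\|}{\bar v_t}.$$
Let $\I$ be generated by the transcript $\xi_1,z_1,\dots,z_{T-1},\xi_T$, and take $U=U_T$, $W=W_{T-1}$, $\nu=\nu_T$.

Write $\tth_t=P_{W_t^\perp}\theta$ and $v_t=K-\|P_{W_t}\theta\|^2$. Suppose a row has law $\No(0,P_{W_{t-1}^\perp}-\tth_{t-1}\tth_{t-1}^T/v_{t-1})$. Its $w_t$-coordinate $z$ has variance $v_t/v_{t-1}$. Given $z$, the rest of the row has law $\No(-z\ip\theta{w_t}\tth_t/v_t,\ P_{W_t^\perp}-\tth_t\tth_t^T/v_t)$. After $z_t$ is revealed, the remaining rows orthogonal to $e_{t+1}$ are therefore again centered. By induction this proves (a). It also shows that, given $\theta^*=\theta$ and the past,
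$$z_t\sim\No\Big(0,\frac{v_t}{v_{t-1}}P_{U_t^\perp}\Big),\qquad\xi_{t+1}\sim\No\Big(a'_{t+1}\tth_t+a_{t+1}\bth_t,\ I-\frac{\tth_t\tth_t^T}{v_t}\Big),$$
where $a_1'=a_1$ and $a'_{t+1}=-\ip\theta{w_t}\|z_t\|/v_t$. The density of $\xi_{t+1}$ is at most $\sqrt K/\sigma$ times the Gaussian density with the same mean and covariance $I$.

\emph{A reference law.} Define $\Pp'$ by drawing instead $z_t\sim\No(0,(\bar v_t/\bar v_{t-1})P_{U_t^\perp})$ and $\xi_t\sim\No(a_t\theta^*,I)$. Under $\Pp'$, the posterior after $\xi_t$ is exactly $\nu_t$. Let $\rho_t=d\Pp/d\Pp'$ for $\theta^*$ together with the transcript up to $\xi_t$. Then $\rho_1\le\sqrt K/\sigma$. We call an event \emph{likely} if its complement has $\Pp$-probability $O(e^{-2\ell})$.

\emph{The first round.} Call $\tau$ heavy if $\nu_1(\tau)>M^{-\beta}$. Under $\Pp'$ the blocks are independent, and the true symbol of a block has $\nu_1$-probability
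$$\exp(a_1^2/2+a_1Z)/(2MR).$$
Here $Z\sim\No(0,1)$, and $R$ is the likelihood ratio of that block of $\xi_1$ with respect to the standard Gaussian. We have $a_1^2\le2s\log M$, $\Pp'(R<M^{-\eta})\le M^{-\eta}$ and $\Pp'(a_1Z>\eta\log M)\le M^{-\eta^2/4}$. So the true symbol is heavy with probability at most $D^{-\kappa}/6$. This probability is also the expected $\nu_1$-mass of the heavy symbols in the block. By Chernoff's bound and the bound on $\rho_1$, it is likely that $\theta^*$ uses at most $\Gamma$ heavy symbols and that the heavy symbols have total mass at most $\Gamma$. In that case $\sum_\tau\nu_1(\tau)^2\le\Gamma+kM^{-\beta}\le2\Gamma$.

\emph{Later rounds.} We show by induction that the following is likely:
\begin{equation}\label{ind}
\log\rho_t\le\tO(\ell),\quad\max_\tau\frac{\nu_t(\tau)}{\nu_1(\tau)}\le1+o(1),\quad\|\bth_t-\bth_{t-1}\|\le\sqrt{2\Gamma}\,D^{-\kappa(t-1)/3}.
\end{equation}
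The case $t=1$ is done. By Hoeffding's inequality, $\nu_t(|\ip{\theta-\bth_t}w|\ge x)\le2e^{-x^2/2}$ for every unit vector $w$. The bound on $\rho_t$ transfers this from $\Pp'$ to $\Pp$, so it is likely that
\begin{equation}\label{dev}
\|P_{W_t}(\theta^*-\bth_t)\|=\tO(\sqrt\ell).
\end{equation}
Then $\bar v_t\sim k$ and $|v_t-\bar v_t|=\tO(\sqrt{k\ell})$, and likewise for $t-1$. The variances of $z_t$ under $\Pp$ and $\Pp'$ thus have ratio $1+\tO(\sqrt{\ell/k})$, in dimension $\tO(k)$. By $\chi^2$ concentration, it is likely that $\|z_t\|^2=\tO(k)$ and that $z_t$ contributes $\tO(\ell)$ to the log-likelihood ratio.

It follows that $|a'_{t+1}-a_{t+1}|=\tO(\sqrt{\ell/k})$. Since $w_t\perp\bth_{t-1}$, we also have $|a_{t+1}|=\tO(\|\bth_t-\bth_{t-1}\|/\sqrt k)$. The two means of $\xi_{t+1}$ differ by
$$(a'_{t+1}-a_{t+1})P_{W_t^\perp}\theta^*-a_{t+1}P_{W_t}(\theta^*-\bth_t),$$
a vector of norm $\tO(\sqrt\ell)$. Hence it is likely that $\log\rho_{t+1}\le\tO(\ell)$ and $\|\xi_{t+1}\|_\infty=\tO(\sqrt\ell)$. Each $\nu_t(\tau)$ then changes by a factor $1+\tO(|a_{t+1}|\sqrt\ell)=1+o(1)$, and
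$$\|\bth_{t+1}-\bth_t\|\le\tO(|a_{t+1}|\sqrt{\ell\Gamma})\le D^{-\kappa/3}\|\bth_t-\bth_{t-1}\|.$$
This proves \eqref{ind}. In particular, $\|P_{W^\perp}\bth\|\le\|\bth_T-\bth_{T-1}\|\le1$ is likely.

\emph{The set $\Theta$.} The posterior given $\I$ is $\rho_T\nu/\bar\rho$, where $\bar\rho$ is the likelihood ratio of the transcript alone. The event $\bar\rho\ge e^{-2\ell}$ is likely. Let $\Theta$ consist of the signals that satisfy the conditions in (c) and the bound on $\rho_T$ in \eqref{ind}. Replace it by $\emptyset$ if $\nu$ violates (c), if $\bar\rho<e^{-2\ell}$, or if its posterior mass is below $1/2$. By \eqref{ind}, \eqref{dev} and Markov's inequality, $\theta^*\in\Theta$ is likely. Finally, as long as the signals in $\Theta$ using some symbol have positive posterior mass below $e^{-2\ell}$, delete them. This removes mass at most $2De^{-2\ell}$, and (b)--(d) follow.
\end{proof}

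\subsection{The Unexplored Part.}
Fix $\I$ with $\Theta\neq\emptyset$. By (c), $v_\theta\sim k$ uniformly on $\Theta$. Let $\Q$ be the standard Gaussian law for $G$; norms and inner products of functions refer to $\Q$. The density of $G$ given $\theta$ is
\begin{equation}\label{wick}
L_\theta=\sum_{j\ge0}\frac{1}{j!}\Big(\frac{-1}{2v_\theta}\Big)^j\,{:}\|G\tth\|^{2j}{:}\ .
\end{equation}
We write $L^{(j)}$ for the Hermite component of degree $2j$, and $L^{>j}=\sum_{i>j}L^{(i)}$. With $r$ rows and $q=\ip\tth{\tth'}/\sqrt{v_\theta v_{\theta'}}$, we have the standard formulas (see \cite{BKW})
\begin{equation}\label{kernel}
\ip{L_\theta^{(j)}}{L_{\theta'}^{(j)}}=c_j(r)q^{2j},\qquad\sum_jc_j(r)q^{2j}=(1-q^2)^{-r/2},\qquad0\le c_j(r)\le r^j.
\end{equation}
As in \cite{FP}, we treat small and large overlaps separately.

\begin{lemma}\label{overlap}
Let $r\le(1-s-\varepsilon/4)n^*$, and draw $\theta,\theta'$ independently from an admissible measure. Then
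\begin{equation}\label{star}
\E\big[(1-q^2)^{-r/2};\ |q|>q_0\big]\le\exp(-D^{\kappa/4}).
\end{equation}
Let $L=\E_\theta[\chi(\theta)L_\theta]$, where $\chi$ takes values in the unit ball of a Hilbert space. For $1\le j\le\ell^4$ and every set $B$ of at most $r$ rows,
\begin{equation}\label{herm}
\|L^{(j)}\|_2\le\delta^j\qquad\text{and}\qquad\big\|\E_\Q[L^{>j}\mid G_B]\big\|_2\le\delta^j.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{star}, we may integrate over $\Theta^2$ against $\nu\otimes\nu$ at the cost of a factor $e^{2\ell^2}$. Let $Y=\ip\theta{\theta'}-\|\bth\|^2$. Since $\|P_W\theta-\bth\|\le\ell+1$ on $\Theta$,
$$\ip\tth{\tth'}=Y+O(\ell\sqrt\Gamma+\ell^2)=Y+o(kq_0).$$

Suppose $q_0<|q|\le1-\eta$. Then $|Y|\ge k|q|/2$, and $(1-q^2)^{-r/2}\le\exp(CY^2/k)$ because $r=O(k)$. Under $\nu\otimes\nu$, $Y$ is a sum of independent centered terms bounded by $2$, of total variance at most $16\Gamma$. Bennett's inequality gives
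$$\Pp(|Y|\ge x)\le2e^{-J(x)},\qquad J(x)=\frac x4\log\Big(1+\frac x{8\Gamma}\Big).$$
For $kq_0/2\le x\le2k$ we have $J(x)\ge cD^{\kappa/2}$. By concavity of the logarithm, also $J(x)\ge c(x^2/k)\log D$. Summing over unit intervals of $x$, this range contributes at most $\exp(-cD^{\kappa/2})$.

Suppose $|q|>1-\eta$. Then $\theta'$ agrees with one of $\pm\theta$ in at least $(1-2\eta)k$ blocks. In at least $(1-3\eta)k$ of these, its symbol has $\nu(\tau)\le2M^{-\beta}$. For fixed $\theta$, this has $\nu$-probability at most
$$2^{k+1}(2M^{-\beta})^{(1-3\eta)k}\le e^{O(k)}M^{-(1-s-5\eta)k}.$$
On the other hand, $(1-q^2)^{-r/2}\le(K/\sigma^2)^{r/2}\le e^{O(k)}M^{(1-s-10\eta)k}$. This proves \eqref{star}.

All terms in \eqref{kernel} are nonnegative, so $\chi$ can only decrease the norms in \eqref{herm}. Their squares are at most
$$(N^*q_0^2)^j+(N^*)^je^{-D^{\kappa/4}}\qquad\text{and}\qquad\sum_{i>j}(N^*q_0^2)^i+e^{-D^{\kappa/4}}.$$
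Since $N^*q_0^2=o(\delta^2)$ and $\ell^4\log D=o(D^{\kappa/4})$, both are at most $\delta^{2j}$.
\end{proof}

For an even probability density $L$, write $\bar L=L-L^{>\ell}$. By (T1) and Markov's inequality,
\begin{equation}\label{small}
\begin{aligned}
\|L^{(j)}\|_2\le\delta^j\text{ for }1\le j\le\ell\quad&\Longrightarrow\quad\|\bar L-1\|_{4\ell}\le\textstyle\sum_{j\ge1}(4\ell\delta)^j=o(1),\\
\text{and if also }\|L^{>\ell}\|_2\le\delta^\ell\quad&\Longrightarrow\quad\Q(L<1/2)\le e^{-\ell}.
\end{aligned}
\end{equation}

\subsection{A Decoy for Few Equations.}

\begin{lemma}\label{decoy}
Let $y\in\R^N$ be $(1-3\varepsilon/4)$-bounded. There is a random vector $g$ with $\|g\|_\infty\le1$, $\|g\|_1\le k$ and $\E\|g\|^2\le C\Gamma$ such that
\begin{equation}\label{few}
\E\big|\E[\theta_i^*-g_i\mid P_VX]\big|\le Ce^{-\ell}
\end{equation}
for every $i$ and every subspace $V\subset\R^N$ of dimension at most $n_0+1$. Moreover, $(\theta^*,g,OX)$ has the law of $(\theta^*,g,X)$ for every orthogonal $O$ with $Oy=y$.
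\end{lemma}

\begin{proof}
Apply Lemma \ref{explore}. If $\theta^*\notin\Theta$, set $g=\theta^*$. Otherwise condition on $\I$ and on $\theta^*\in\Theta$, so that $G$ has density $L=\E_\mu L_\theta$. We consider only symbols with $\mu(\tau)>0$, and put
$$L_\tau=\E_\mu[L_\theta\mid\tau\text{ is used}],\qquad Z_\tau=1-\bar L_\tau,\qquad Z=1-\bar L,\qquad z=\max_\tau|Z_\tau|.$$
Summing over the symbols of any one block gives $\sum\mu(\tau)\bar L_\tau=\bar L$. In particular $|Z|\le z$. Define
$$g=\sum_\tau\mu(\tau)\,r_\tau\,\tau,\qquad r_\tau=\begin{cases}\bar L_\tau/\bar L&\text{if }z\le1/2,\\1&\text{otherwise.}\end{cases}$$
Then $0\le r_\tau\le3$, and in each block $g$ is a convex combination of symbols. This gives the $\ell^\infty$ and $\ell^1$ bounds, and $\|g\|^2\le9\sum_\tau\mu(\tau)^2$. The last sum is the expected number of symbols shared by two independent samples from $\mu$. Under $\nu\otimes\nu$, this number exceeds $48\Gamma$ with probability at most $2^{-48\Gamma}$. By admissibility and (b), $\E\|g\|^2\le C\Gamma$.

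Choose the basis of $U^\perp$ so that $P_VX$ is determined by $\I$ and the first $n_0+1$ rows of $G$. Let $f$ be a function of these rows with $|f|\le1$. We claim that every polynomial $R$ in $G$ of degree at most $\ell^3$ satisfies
\begin{equation}\label{transfer}
|\ip{fR}{L-\bar L}|\le e^{-\ell}\|R\|_2,
\end{equation}
and that the same holds for each $L_\tau$. By \eqref{herm}, the components $L^{(j)}$ with $\ell<j\le\ell^4$ contribute at most $\delta^\ell\|R\|_2$. For the others, group the Hermite expansion of $R$ by the set of rows involved. This gives at most $D^{2\ell^3}$ pieces of norm at most $\|R\|_2$. Each piece times $f$ depends on at most $n_0+1+\ell^3\le\varepsilon n^*/2$ rows. By \eqref{herm}, they contribute at most $D^{2\ell^3}\delta^{\ell^4}\|R\|_2$ in total. This proves \eqref{transfer}.

Consider the following polynomials of degree at most $2\ell^2$:
$$R_\tau=\bar L_\tau\sum_{u=0}^{\ell-1}Z^u,\qquad S=3\ell\sum_{\tau'}(2Z_{\tau'})^\ell.$$
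We have $|r_\tau-R_\tau|\le S$. Indeed, the left side is at most $3z^\ell$ if $z\le1/2$, and at most $1+(1+z)\sum_{u<\ell}z^u\le3\ell(2z)^\ell$ otherwise. By \eqref{small} and H\"older's inequality, $\|\bar L\|_2$ and $\|R_\tau\|_2$ are at most $2$, while $\|S\|_2$ and $\|\bar L_\tau Z^\ell\|_2$ are at most $e^{-\ell}$. Then \eqref{transfer} gives $\ip SL\le3e^{-\ell}$. Since $R_\tau\bar L=\bar L_\tau(1-Z^\ell)$, we obtain, with error $O(e^{-\ell})$ at each step,
$$\ip f{L_\tau}\approx\ip f{\bar L_\tau}\approx\ip{fR_\tau}{\bar L}\approx\ip{fR_\tau}L\approx\ip{fr_\tau}L.$$
Multiply by $\mu(\tau)\tau_i$ and sum over the at most two symbols with $\tau_i\ne0$. The result is $|\E[f\cdot(\theta^*_i-g_i)]|\le Ce^{-\ell}$, and averaging over $\I$ proves \eqref{few}.

For the invariance, apply this construction to $O'X$, where $O'$ is an independent Haar-distributed orthogonal matrix fixing $y$. The law of the model is unchanged, and \eqref{few} is preserved because it holds for all $V$.
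\end{proof}

\subsection{A Single New Equation.}
We now use Lemma \ref{explore} a second time, with $s=\varepsilon/4$ and at most $n_1$ rows. In this case Lemma \ref{overlap} applies to all rows of $G$ at once, so we can study the posterior given the whole matrix.

\begin{lemma}\label{posterior}
Let $y\in\R^{N'}$ be $\varepsilon/4$-bounded, with $N'\le n_1$, and let $\pi$ be the posterior of $\theta^*$ given $X$. With probability $1-O(e^{-\ell/2})$, we have $\pi(\Theta)\ge1-e^{-\ell/2}$, and $\pi'=\pi(\cdot\mid\Theta)$ satisfies
$$(\pi'\otimes\pi')(|q|>q_0)\le\exp(-D^{\kappa/4}/2),\qquad\big\|\E_{\pi'}\tth\tth^T\big\|_{\rm op}\le C\ell^2.$$
\end{lemma}

\begin{proof}
The auxiliary variables are independent of $(\theta^*,X)$, so $\pi$ is also the posterior given $(\I,G)$. The bound on $\pi(\Theta)$ follows from (b) and Markov's inequality.

Condition on $\I$ and $\theta^*\in\Theta$. Then $G$ has density $L=\E_\mu L_\theta$, and $d\pi'=(L_\theta/L)\,d\mu$. By \eqref{herm}, $\|L\|_2\le2$, so we may discard events of $\Q$-probability $O(e^{-\ell})$. By \eqref{small}, we may assume $L\ge1/2$. By \eqref{kernel} and \eqref{star},
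$$\E_\Q\big[L\,1_{\{L\ge1/2\}}\,(\pi'\otimes\pi')(|q|>q_0)\big]\le2\exp(-D^{\kappa/4}),$$
and Markov's inequality gives the overlap bound. It remains to bound the matrix $\Sigma=\E_\mu[\tth\tth^TL_\theta]$.

\emph{A tensor estimate.} Let $u=\theta-\bth$. We claim that for fixed $a$, for $p\ge2$, and for every linear map $H$ from $(\R^D)^{\otimes a}$ to a Hilbert space with $\|H\|_{\rm HS}\le1$,
\begin{equation}\label{tensor}
\|H(u^{\otimes a})\|_{L^p(\nu)}\le C_a\,p^{a/2}\,\Gamma^{\lfloor a/2\rfloor/2}.
\end{equation}
Under $\nu\otimes\nu$, $\ip u{u'}$ is a sum of independent, centered, bounded terms of total variance at most $16\Gamma$. Only partitions without singletons contribute to its $a$-th moment. Hence $\|\E u^{\otimes a}\|^2=\E\ip u{u'}^a\le C_a\Gamma^{\lfloor a/2\rfloor}$, which bounds the mean of $H(u^{\otimes a})$.

We may take $H$ symmetric. Resampling block $b$ adds to $u$ a vector $\Delta_b$ of norm at most $2$, and these vectors are orthogonal. So the squared changes of $H(u^{\otimes a})$ sum to at most
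$$C_a\sum_{r=1}^a\sum_b\|H(\Delta_b^{\otimes r}\otimes u^{\otimes(a-r)})\|^2\le C_a\sum_{r=1}^a\|H(\,\cdot\otimes u^{\otimes(a-r)})\|_{\rm HS}^2.$$
Each term on the right is the square of a quantity of the form \eqref{tensor}, of order $a-r$. Apply (T2) with $p=2$ to each coordinate of $H(u^{\otimes a})$ to bound $\E\|H(u^{\otimes a})\|$, and then apply (T2) to $\|H(u^{\otimes a})\|$. This proves \eqref{tensor} by induction on $a$.

By admissibility, $\|\cdot\|_{L^2(\mu)}\le2\|\cdot\|_{L^{2\ell^2}(\nu)}$. Also $\tth=P_{W^\perp}u+P_{W^\perp}\bth$, and the last vector has norm at most $1$. So every tensor $H$ of norm $1$ satisfies
\begin{equation}\label{tensor2}
\|\ip H{\tth^{\otimes a}}\|_{L^2(\mu)}\le C_a\,\ell^a\,\Gamma^{\lfloor a/2\rfloor/2}.
\end{equation}

\emph{The components of $\Sigma$.} Let $0\le j\le j_0$. By \eqref{wick}, $\Sigma^{(j)}$ has the form in (T3), with $2j$ Gaussian factors whose row indices are matched in $j$ pairs. Up to a constant, its flattening along $I$ is a Kronecker product of two matrices. The first comes from the row indices. Each pair split by $I$ contributes a factor $1$ to its norm, and each other pair at most $\sqrt{n_1}=O(\sqrt k)$. The second is
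$$\E_\mu\big[v_\theta^{-j}\,\tth^{\otimes(1+|I|)}(\tth^{\otimes(1+2j-|I|)})^T\big].$$
By \eqref{tensor2} and Cauchy--Schwarz, its norm is at most $C\ell^{2j+2}k^{-j}\Gamma^{j/2}$ if $|I|$ is even. If $|I|$ is odd, there is an extra factor $\sqrt\Gamma\le\sqrt k$, but then at least one pair is split. In both cases the flattening has norm at most $C\ell^{2j+2}(\Gamma/k)^{j/2}$. Now (T3) gives
$$\big(\E_\Q\|\Sigma^{(j)}\|_{\rm op}^\ell\big)^{1/\ell}\le C\ell^2\big(\ell^3D^{-\kappa/2}\log D\big)^j\le C\ell^2.$$

For the other components, use \eqref{herm} with $\chi=\tth\tth^T/k$ and the Hilbert--Schmidt norm. By (T1), those with $j_0<j\le\ell$ have total $L^\ell$ norm at most $k\sum_{j>j_0}(\ell\delta)^j\le1$. Finally $\|\Sigma^{>\ell}\|_2\le k\delta^\ell$. By Markov's inequality, $\|\Sigma\|_{\rm op}\le C\ell^2$ outside an event of $\Q$-probability $O(e^{-\ell})$.
\end{proof}

The next lemma says that two further rows are almost uncorrelated under the posterior. It plays the role of spectral independence in \cite{ALO}. Let $\Pp_\theta=\No(0,I-\theta\theta^T/K)$, which is the law \eqref{model} of a row with right-hand side $0$, and let $\Pp_\pi=\int\Pp_\theta\,d\pi(\theta)$.

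\begin{lemma}\label{link}
On the event of Lemma \ref{posterior}, every measurable $\phi:\R^D\to[-2,2]$ satisfies
$$\Var_{\theta\sim\pi}\Big(\int\phi\,d\Pp_\theta\Big)\le\frac Ck\Var_{\Pp_\pi}(\phi)+Ce^{-\ell/2}.$$
\end{lemma}

\begin{proof}
The error term allows us to replace $\pi$ by $\pi'$. Subtract the mean of $\phi$ under $\Pp_{\pi'}$, so that now $|\phi|\le4$. In this proof $\Q=\No(0,I_D)$ and $L_\theta=d\Pp_\theta/d\Q$. Then \eqref{kernel} holds with $r=1$ and with $\ip\theta{\theta'}/K$ in place of $q$.

By (c) and Lemma \ref{posterior}, $|\ip\theta{\theta'}|/K\le D^{-\kappa/2}$ outside a set of $\pi'\otimes\pi'$-measure $\exp(-D^{\kappa/4}/2)$. On that set, the series in \eqref{kernel} is at most $\sqrt K/\sigma$. Hence $\E_{\pi'}L_\theta$ satisfies both hypotheses of \eqref{small}, and
$$\|\phi\|_2^2\le2\Var_{\Pp_{\pi'}}(\phi)+16e^{-\ell}.$$
It thus suffices to show that $\Var_{\pi'}\ip\phi{L_\theta}\le C/k$ whenever $\|\phi\|_2=1$.

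We use the following fact. For a random vector $\Psi$ in a Hilbert space, an independent copy $\Psi'$, and $\|H\|\le1$,
\begin{equation}\label{hs}
\E\ip H\Psi^2\le\|\E\,\Psi\otimes\Psi\|_{\rm HS}=\big(\E\ip\Psi{\Psi'}^2\big)^{1/2}.
\end{equation}
With $\Psi=L_\theta^{>j_0}$, the overlap bound above gives $\E_{\pi'}\ip\phi{L_\theta^{>j_0}}^2\le1/k$.

For $1\le j\le j_0$, we have $\ip\phi{L_\theta^{(j)}}=K^{-j}\ip{\phi_j}{\theta^{\otimes2j}}$ for a symmetric tensor $\phi_j$ of norm at most $1$. Write $\theta=w+u$ with $w=P_W\bth$, so that $u=\tth+P_W(\theta-\bth)$. By (c) and Lemma \ref{posterior},
$$\|w\|^2\le8\Gamma,\qquad\|\E_{\pi'}uu^T\|_{\rm op}\le C\ell^2,\qquad\E_{\pi'\otimes\pi'}\ip u{u'}^4\le k^2.$$
Expand in the terms $K^{-j}\ip{\phi_j}{u^{\otimes a}\otimes w^{\otimes(2j-a)}}$. The term $a=0$ is constant. The term $a=1$ has second moment at most $C\ell^2(\Gamma/k)/k\le C/k$. For $a\ge2$, we have $\E\ip u{u'}^{2a}\le Ck^{2a-2}$, so \eqref{hs} bounds the second moment by $C/k$. The number of terms is bounded, and the lemma follows.
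\end{proof}

\subsection{Many New Equations.}
We now prove the Proposition. The recursion below is Garland's local-to-global argument \cite{Gar,KO}. We use it to control a growth exponent, in the manner of a frequency function proof of a three-circles inequality.

If $y$ is $(1-3\varepsilon/4)$-bounded, take $g$ from Lemma \ref{decoy}. Otherwise, which has probability at most $e^{-ck}$, set $g=\theta^*$. The three size bounds on $g$ hold. It suffices to consider $|A|=n$. Choose $A_1\supset A$ with $|A_1|=n_1$. Outside an event of probability $e^{-ck}$, we have $0<\|y_{A_1}\|^2\le2n_1K$. Fix a $y$ with both properties.

Choose an orthonormal basis $e_0,\dots,e_{n_1-1}$ of $\R^{A_1}$ with $e_0=y_{A_1}/\|y_{A_1}\|$ and $\R^A\subset\spn(e_0,\dots,e_n)$. Put $x_a=X^Te_a$. Then $X_A$ is a function of $x_0,\dots,x_n$. Since $e_a\perp y$ for $a\ge1$, we have three further facts.
\begin{itemize}
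\item Given $\theta^*=\theta$, the $x_a$ are independent, with law $\Pp_\theta$ for $a\ge1$.
\item By Lemma \ref{decoy}, permuting $x_1,\dots,x_{n_1-1}$ preserves their joint law with $(\theta^*,g,x_0)$.
\item For $n_0\le m\le n_1$, the rows $x_0,\dots,x_{m-1}$ follow the model \eqref{model} with right-hand side $(\|y_{A_1}\|,0,\dots,0)$. This vector is $\varepsilon/4$-bounded, because $n_1=O(k)$.
\end{itemize}

Fix a coordinate $i$, let $\lambda=e^{-\ell/4}$, and consider the $\R^2$-valued martingale
$$h_m=\big(\E[\theta_i^*-g_i\mid x_0,\dots,x_m],\ \sqrt\lambda\big),\qquad b_m=\E\|h_m\|^2.$$
The sequence $b_m$ is nondecreasing and lies in $[\lambda,5]$. By \eqref{few}, $b_{n_0}\le2\lambda$. Define the growth exponent
$$d_m=m\,(1-b_{m-1}/b_m)\ge0.$$

Let $n_0\le m\le n_1-2$. Let $H$ be the average of the function $h_m$ over the $m+1$ ways of omitting one of $x_1,\dots,x_{m+1}$. By exchangeability, $\E\ip{h_{m+1}}H=b_m$. Two distinct terms of $H$ share $x_0$ and $m-1$ other rows. Given these shared rows, the two remaining rows are independent samples from $\Pp_\theta$, with $\theta$ drawn from the posterior. By Lemmas \ref{posterior} and \ref{link}, the expected inner product of the two terms is at most
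$$b_{m-1}+\frac Ck(b_m-b_{m-1})+Ce^{-\ell/2}.$$
Cauchy--Schwarz now gives
$$\frac{b_m^2}{b_{m+1}}\le\E\|H\|^2\le\frac{b_m}{m+1}+\frac m{m+1}\Big(b_{m-1}+\frac Ck(b_m-b_{m-1})+Ce^{-\ell/2}\Big).$$
Dividing by $b_m\ge\lambda$ and rearranging, we obtain
$$d_{m+1}\ge\Big(1-\frac Ck\Big)d_m-Cme^{-\ell/4}.$$
There are only $O(k)$ steps, so
\begin{equation}\label{mono}
d_{m'}\ge c\,d_m-1\qquad\text{for all }n_0\le m\le m'<n_1.
\end{equation}

Let $d=\max_{n_0<m\le n}d_m$. Since $n_1-n\ge cn_1$, \eqref{mono} gives
$$\log\frac5{b_n}\ge\log\frac{b_{n_1-1}}{b_n}\ge\sum_{n<m<n_1}\frac{d_m}m\ge c\,d-1.$$
In particular $d\le C\ell\le n_0/2$. Since $n\le Cn_0$, it follows that
$$\log\frac{b_n}{b_{n_0}}=-\sum_{n_0<m\le n}\log\Big(1-\frac{d_m}m\Big)\le C\,d\le C\Big(1+\log\frac5{b_n}\Big).$$
Hence $b_n^{1+C}\le(5e)^C\,b_{n_0}\le2(5e)^Ce^{-\ell/4}$, and so $b_n\le Ce^{-c\ell}$.

Sum over $i$, and average over $y$ and the blocks. By Jensen's inequality,
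$$\E\big\|\E[\theta^*-g\mid X_A,y]\big\|^2\le CDe^{-c\ell}+CDe^{-ck}.$$
Since $\ell\sim D^{\kappa/20}$, the Proposition holds with $c=\kappa/30$. This completes the proof of the Theorem. \qed

\end{document}
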